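# Offline Estimation of Controlled Markov Chains: Sharp Sample Complexity and the Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the transition matrices of a controlled Markov chain with $d$ states and $k$ controls from one trajectory. The logging policy is unknown and history dependent, and conditional expected return times are at most $T$. The bounds of Banerjee, Honnappa and Rao require summable or geometric $\bar\eta$-mixing and can grow like $T^2$. We show that order $T(d+\log(dk/\delta))/\varepsilon^2$ samples suffice whenever the mixing coefficients at lag $r$ decay like $r^{-\beta}$ with $\beta>1/2$. This rate is minimax, with no logarithmic loss. The exponent is sharp: at $\beta=1/2$ every estimator needs order $T/\delta$ samples. We also find the cost of the mixing constant $C$. It is an additive term $TC^2\log(dk/\delta)$ under summable mixing and $TC(1+\log C/\log T)\log(dk/\delta)$ under geometric mixing. At high confidence, both are optimal up to universal constants.

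**Keywords:** controlled Markov chains, offline reinforcement learning, minimax estimation, return times, mixing

## 1. Introduction

This paper gives minimax sample complexity bounds for learning a finite controlled Markov chain (CMC) from logged data. We observe states and controls $(X_0,a_0),\dots,(X_m,a_m)$. The next state is drawn from a transition matrix selected by the current control, and the control may depend on the entire past.

Banerjee, Honnappa and Rao (2025), henceforth BHR, study this problem through a bound $T$ on conditional expected return times and a mixing constant $C$. Their sample sizes contain a *burn-in* term, which does not depend on the accuracy. Under summable mixing (their Theorem 1), it is at least of order $C^2T^2\log(dk/\delta)$. Under geometric mixing (their Theorem 2), it is at least of order

$$A\log^2A,\qquad A=\frac{C\rho_\star T^2+T}{C_{pel}}\log\frac{dk}{\delta}.$$

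Here $\rho_\star$ is the largest marginal probability of a state-control pair, and $C_{pel}$ is an unspecified function of $C$. The second bound is nearly linear in $T$ only for nearly uniform logging, where $\rho_\star=O(1/T)$. We therefore ask:

> *How much mixing is needed to learn a controlled Markov chain as fast as if every state-control pair were sampled once every $T$ steps, and what does slow mixing cost?*

### Contributions

We keep the empirical estimator. Write $Z_i=(X_i,a_i)$. For a state-control pair $z$ and a state $t$, let

$$N_z=\sum_{i=1}^{m-1}\mathbf 1[Z_i=z],\qquad \hat M(z,t)=\frac1{N_z}\sum_{i=1}^{m-1}\mathbf 1[Z_i=z,\ X_{i+1}=t],$$

with a uniform row when $N_z=0$.

1. Theorem 1 shows that $\hat M$ attains the minimax rate $T(d+\log(dk/\delta))/\varepsilon^2$ under polynomial mixing with any exponent $\beta>1/2$. This includes nonsummable coefficients. No condition on $\rho_\star$ or on other marginal probabilities is needed.

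2. The same theorem shows that this fails for every estimator at $\beta=1/2$, where the dependence on $1/\delta$ becomes polynomial.

3. Theorem 2 replaces the two burn-in terms above by $TC^2\log(dk/\delta)$ and $TC(1+\log C/\log T)\log(dk/\delta)$. It gives matching lower bounds for small $\delta$.

The main difficulty is that the return time assumption constrains the process only when it has just visited a pair. We convert it into a guarantee for every time window by an induction over scales. For the lower bounds, we construct a logging policy that stores a long memory in random walks. No single observation has much influence on these walks.

### Related Literature

*Markov chains.* Wolfer and Kontorovich (2021) give nearly matching bounds for ergodic chains in terms of the smallest stationary probability and the pseudo-spectral gap. Chan, Ding and Li (2021) use multiple-cover times instead. Bensimon, Kontorovich and Wolfer (2026) avoid mixing parameters by changing the loss to a Rényi divergence rate. These results concern time-homogeneous Markov data. From Wolfer and Kontorovich and from BHR we take the separation of row errors from visit counts. We also follow them in basing lower bounds on a perturbed row and on an unvisited row.

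*Controlled chains.* Banerjee, Rao and Honnappa (2025) treat transition densities. Their return time bound assumes geometric strong mixing and again involves $T^2$. Su, Banerjee and Klabjan (2025, 2026) develop limit theorems and a bootstrap, allowing growing return times but retaining summable $\bar\eta$-mixing.

*Concentration.* BHR apply the inequalities of Kontorovich and Ramanan (2008) and of Merlevède, Peligrad and Rio (2009) to the counts. We use the martingale method of the former on indicators of well-visited windows. Dyadic arguments and a square-root condition also appear in the inequalities of Peligrad, Utev and Wu (2007) for stationary sequences.

### Outline

Section 2 fixes notation. Section 3 states the results and sketches their proofs. Section 4 gives two applications, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

*Notations.* The state and control spaces are $\chi=\{1,\dots,d\}$ and $\mathbb I=\{1,\dots,k\}$, with $d,k\ge2$. Let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. A *history at time $t$* is a value of $(Z_0,\dots,Z_t)$ with positive probability. The symbols $c,c',c_0,c_1,\dots$ denote positive universal constants, and $c,c'$ may change between occurrences. The point mass at $s$ is $e_s$. Throughout, $0<\varepsilon\le1/100$ and $0<\delta\le1/4$.

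*Definitions.* A CMC satisfies $\mathbb P(X_{i+1}=t\mid\mathcal F_i)=M(Z_i,t)$. For $p\in\{1,\infty\}$, the loss is

$$\|\hat M-M\|_{(p)}=\max_z\|\hat M(z,\cdot)-M(z,\cdot)\|_p .$$

Thus $p=1$ gives the operator infinity norm and $p=\infty$ the entrywise norm. Put $D=d$ when $p=1$ and $D=1$ when $p=\infty$, and let

$$n_\star=\frac{D+\log(dk/\delta)}{\varepsilon^2}.$$

An estimator *succeeds* on a class $\mathcal M$ if, for every CMC in $\mathcal M$, its loss exceeds $\varepsilon$ with probability at most $\delta$. The least $m$ for which some estimator succeeds is $m_{opt}(\mathcal M)$.

For a fixed pair $z$, let $N(i,j]$ count its visits at times $i+1,\dots,j$, and let $W_t=\min\{n\ge1:Z_{t+n}=z\}$. A history at time $t$ is a *renewal* if $t=0$ or $Z_t=z$.

### 2.1. Mixing Coefficients

Two histories at time $i\ge1$ are *siblings* if they agree up to time $i-1$. For $j>i$, let $\bar\eta_{i,j}$ be the largest total variation distance between the conditional laws of $(Z_j,Z_{j+1},\dots)$ given two siblings at time $i$. This is the supremum over horizons of the coefficient in BHR, and it is nonincreasing in $j$. Set

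$$\psi(r)=\sup_{i\ge1}\bar\eta_{i,i+r},\qquad \sigma(r)^2=\sum_{q>r}\psi(q)^2 .$$

**Lemma 1.** *Let $A\in\sigma(Z_{j+1},Z_{j+2},\dots)$ and $P_t=\mathbb P(A\mid\mathcal F_t)$. Then $|P_i-P_{i-1}|\le\bar\eta_{i,j+1}$ for $1\le i\le j$. For $t\le j-r$ and $\gamma>0$,*

$$\mathbb P\Big(\max_{t\le w\le j-r}|P_w-P_t|\ge\gamma\ \Big|\ \mathcal F_t\Big)\le\frac{\sigma(r)^2}{\gamma^2}.$$

**Remark 1.** These coefficients measure the effect of one coordinate only. The comparison $\phi_{i,j}\le\bar\eta_{i,j}$ with uniform mixing, stated in Lemma 1 of BHR, fails for general controls, and we do not use it. For example, take independent states and independent fair binary controls, except that $a_3=a_1$. Then $\bar\eta_{2,3}=0$, although the history at time 2 determines $a_3$.

## 3. Empirical Estimation of the Transition Matrices

The first proposition reduces the problem to a lower bound on the counts.

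**Proposition 1.** *For every CMC, every pair $z$ and every $n>0$,*

$$\mathbb P\big(\|\hat M(z,\cdot)-M(z,\cdot)\|_p>\varepsilon,\ N_z\ge n\big)\le d\,2^De^{-n\varepsilon^2/2}.$$

Let $T\ge3$ be an integer and let $C\ge2$.

**Assumption 1 (Return times).** For every pair $z$, we have $\mathbb E[W_t\mid\mathcal F_t]\le T$ at every renewal.

Applying Markov's inequality to the sum of the next $n$ return times gives, at every renewal,

$$\mathbb P\big(N(t,t+H]<n\mid\mathcal F_t\big)\le nT/H.\tag{1}$$

We combine Assumption 1 with one of three mixing conditions.

**Assumption 2 (Polynomial mixing).** $\psi(r)\le Cr^{-\beta}$ for all $r\ge1$, where $\beta\in[1/2,1]$.

**Assumption 3 (Summable mixing).** $1+\sum_{j>i}\bar\eta_{i,j}\le C$ for all $i\ge1$.

**Assumption 4 (Geometric mixing).** $\psi(r)\le(1-1/C)^r$ for all $r\ge1$.

Call the resulting classes $\mathcal M_\beta$, $\mathcal M_{sum}$ and $\mathcal M_{geo}$. Faster polynomial decay is covered by $\beta=1$. Assumptions 1, 3 and 4 correspond to Assumptions 2, 3 and 4 of BHR. Define

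$$\Lambda=C^2\ \text{ for }\mathcal M_{sum},\qquad \Lambda=C\Big(1+\frac{\log C}{\log T}\Big)\ \text{ for }\mathcal M_{geo}.$$

The next two propositions hold for every pair $z$ and every CMC in $\mathcal M_{sum}$, $\mathcal M_{geo}$, or $\mathcal M_\beta$ with $\beta>1/2$. They involve an integer $K$ specified in Appendix D.2. For the first two classes $K\le c\Lambda$. For the third, $K$ depends only on $\beta$ and $C$.

**Proposition 2.** *For every $j\ge0$, $\ \mathbb P\big(N(j,j+144KT]\ge K\big)\ge1/16$.*

**Proposition 3.** *If $m\ge576KT$, then*

$$\mathbb P\Big(N_z\le\frac{m}{20000\,T}\Big)\le\exp\Big(-\frac{m}{10^7KT}\Big).$$

These lead to our first theorem.

**Theorem 1 (Mixing threshold).**

*(i) Let $\beta>1/2$. There is a constant $c_{\beta,C}$, depending only on $\beta$ and $C$, such that $\hat M$ succeeds on $\mathcal M_\beta$ whenever $m\ge c_{\beta,C}Tn_\star$. If $T\ge c_0dk$, then $m_{opt}(\mathcal M_\beta)\ge cTn_\star$.*

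*(ii) If $T\ge c_0dk$ and $C\ge c_0$, then*

$$\frac{cT}{\delta}\le m_{opt}(\mathcal M_{1/2})\le\frac{c'\,dk\,Tn_\star}{\delta}.$$

*The upper bound in (ii) holds for $\hat M$ under Assumption 1 alone.*

The restriction $T\ge c_0dk$ is mild. The first hitting times of the $dk$ pairs are distinct, so Assumption 1 already forces $T>dk/2$.

### 3.1. Sketch of Proof of Theorem 1

**Step 1.** By (1), a window beginning soon after a visit is likely to contain $K$ visits.

**Step 2.** Suppose a later window is unlikely to contain $K$ visits. A visit shortly before it would raise its conditional probability substantially, and Lemma 1 makes this unlikely. Moving the start of the window backwards therefore changes little. Repeating the move contradicts Step 1. An induction over scales gives Proposition 2.

**Step 3.** We bound the influence of one observation on the number of well-visited windows. That influence controls the fluctuations of the count, and the fluctuations in turn control the influence. For $\beta>1/2$, the two bounds combine to give Proposition 3.

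**Step 4.** Proposition 1 then yields the upper bound. The lower bounds come from the two examples in Appendix B.

### 3.2. Minimax Dependence on the Mixing Constant

**Theorem 2.** *Let $\mathcal M$ be $\mathcal M_{sum}$ or $\mathcal M_{geo}$. The empirical estimator succeeds on $\mathcal M$ whenever*

$$m\ge c'\,T\Big(n_\star+\Lambda\log\frac{dk}{\delta}\Big).$$

*If $T\ge c_0dk$, then, with $\log_+=\max\{\log,0\}$,*

$$m_{opt}(\mathcal M)\ge c\,T\Big(n_\star+\Lambda\log_+\frac1{\Lambda\delta}\Big).$$

*If in addition $\delta\le1/(dk\Lambda^2)$ or $\varepsilon^2\le1/\Lambda$, then, up to universal constants,*

$$m_{opt}(\mathcal M)\asymp T\Big(\frac{D+\log(dk/\delta)}{\varepsilon^2}+\Lambda\log\frac{dk}{\delta}\Big).$$

**Remark 2.** Our examples satisfy Assumption 1 strictly and have $\mathbb P(X_i=1)\in[1/8,3/4]$. The lower bounds therefore hold under the full hypotheses of BHR. In the arXiv version of that paper, the accuracy terms of Theorems 1 and 2 are of order $T\varepsilon^{-2}\log(dkT/(\varepsilon^2\delta))$ and $d/\varepsilon^2$. The lower bound $cTn_\star$ shows that the first must be read in the entrywise norm and that the second omits a factor $T$.

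### 3.3. Sketch of Proof of Theorem 2

The upper bound follows the preceding steps while tracking $K$. Geometric mixing needs a separate proof of Proposition 2 to gain the divisor $\log T$.

For the lower bound, the policy runs two random walks on $\{0,\dots,h\}$. It allows one special pair only when both walks are at 0. Visits come in clusters of size about $h^2$, separated by gaps of length about $Th^2$, so return times have mean of order $T$. One observation moves a walk by at most one step, and its influence at lag $r$ is $O(r^{-1/2})$. Staggered resets remove all influence after order $h^2\log T$ steps. The mixing assumptions then permit $h^2\asymp\Lambda$.

## 4. Applications

### 4.1. Rare exploration

Suppose all transition probabilities are at least $1/(2d)$. Let a time-dependent Markov policy play, in each state, every control with probability at least $\upsilon/k$ and some control with probability at least $1/2$. Then Assumptions 1 and 4 hold with $T=\lceil2dk/\upsilon\rceil$ and $C=2$, while $\rho_\star\ge1/(4d)$. The burn-in of BHR is at least of order $dk^2\upsilon^{-2}\log(dk/\delta)$. Theorem 2 gives $dk\,\upsilon^{-1}\log(dk/\delta)$.

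### 4.2. Policy evaluation and policy recovery

Take known rewards in $[0,1]$ and a discount factor $\lambda\in(0,1)$. For a stationary policy $\pi$ with state transition matrix $P_\pi$, the plug-in value satisfies the standard identity

$$\hat V_\pi-V_\pi=\lambda(I-\lambda\hat P_\pi)^{-1}(\hat P_\pi-P_\pi)V_\pi .$$

Apply either theorem with $p=1$. With probability at least $1-\delta$, all stationary policies are evaluated to within $\varepsilon/(1-\lambda)^2$ simultaneously. An optimal policy for $\hat M$ loses at most twice this amount. We do not claim optimality for these two tasks.

## 5. Conclusions

Under bounded return times, the empirical estimator is minimax at every polynomial mixing rate faster than $r^{-1/2}$. Slower mixing within the summable class affects the dependence on $C$, while the dependence on $T$ stays linear. Two questions remain.

*Moderate confidence.* The bounds of Theorem 2 need not match when both $\delta>1/(dk\Lambda^2)$ and $\varepsilon^2>1/\Lambda$. Some restriction is necessary, because the upper bound in Theorem 1(ii) does not depend on $C$.

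*The critical rate.* We have not determined what happens when $\psi(r)$ equals $r^{-1/2}$ times a negative power of $\log r$.

## Appendix A. Technical Lemmas

**Proof of Lemma 1.** The variable $P_{i-1}$ is an average of the values of $P_i$ over siblings, which gives the first claim. The squared increments up to time $j-r$ thus sum to at most $\sigma(r)^2$. Apply Kolmogorov's maximal inequality for martingales. ∎

Call $S$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2v/2}$ for all real $\lambda$. The next fact is the resilience property of sub-Gaussian laws, familiar from robust statistics (see Steinhardt, Charikar and Valiant 2018).

**Lemma 2.** *If $S$ is $v$-sub-Gaussian under both $\mu$ and $\nu$, and $\|\mu-\nu\|_{TV}\le\eta\le1/2$, then*

$$|\mathbb E_\mu S-\mathbb E_\nu S|\le4\eta\sqrt{2v\log(1/\eta)}.$$

**Proof.** Write $\mu=(1-\eta)\omega+\eta\mu'$ and $\nu=(1-\eta)\omega+\eta\nu'$, where $\omega,\mu',\nu'$ are probability measures. Since $\mu'\le\mu/\eta$, Jensen's inequality gives

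$$\lambda(\mathbb E_{\mu'}S-\mathbb E_\mu S)\le\lambda^2v/2+\log(1/\eta)$$

for all $\lambda$. Optimizing in $\lambda$,

$$|\mathbb E_\mu S-\mathbb E_\omega S|=\frac{\eta}{1-\eta}|\mathbb E_{\mu'}S-\mathbb E_\mu S|\le2\eta\sqrt{2v\log(1/\eta)}.$$

The same bound holds for $\nu$. ∎

## Appendix B. Minimaxity Examples

### B.1. A perturbed row

**Proposition 4.** *Let $T\ge6dk$. Success on the class of CMCs satisfying Assumption 1 and $\psi(r)\le2^{-r}$ requires $m\ge cTn_\star$.*

**Proof.** Let $\mu=\frac12\mathrm{Unif}(\chi)+\frac12\mathrm{Unif}\{1,2\}$ and $X_0\sim\mu$. In state $s$, play each control $l\ge2$ with probability $3/(T\mu(s))\le1/k$, and play control 1 otherwise.

Suppose all rows lie between $\mu/2$ and $3\mu/2$. At each step, every pair has conditional probability at least $3/(2T)$, so Assumption 1 holds. Each pair with $l\ge2$ has probability at most $5/T$. The process $Z_i$ is a Markov chain whose rows share a component of mass $1/2$, so $\psi(r)\le2^{-r}$.

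We choose a set $\mathcal V$ of such rows with two properties. Distinct elements of $\mathcal V\cup\{\mu\}$ are more than $2\varepsilon$ apart, and $\chi^2(\nu\|\mu)\le700\varepsilon^2$ for $\nu\in\mathcal V$.

If $p=\infty$ or $d<16$, take $\mathcal V=\{\mu+3\varepsilon(e_1-e_2)\}$. Otherwise, let $n=\lfloor d/2\rfloor\ge8$. The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides at least $2^{n/8}$ vectors $\omega\in\{0,1\}^n$ at Hamming distance at least $n/8$ from each other and from zero. Use the rows

$$\mu+\frac{9\varepsilon}{n}\sum_{j=1}^n\omega_j(e_{2j-1}-e_{2j}).$$

The required properties follow from $\mu\ge1/(2d)$, $d\le17n/8$ and $\varepsilon\le1/100$.

Under the null, all rows equal $\mu$. An alternative replaces one row with $l\ge2$ by an element of $\mathcal V$. There are $J=d(k-1)|\mathcal V|$ alternatives. By the chain rule, each trajectory law has Kullback–Leibler divergence at most $3500m\varepsilon^2/T$ from the null.

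The events that the estimate is within $\varepsilon$ of each of these $J+1$ models are disjoint. For a successful estimator, some alternative's event therefore has null probability at most $\delta/J$, while its probability under that alternative is at least $1-\delta$. By data processing and $J/\delta\ge8$,

$$\frac{3500m\varepsilon^2}{T}\ge(1-\delta)\log\frac J\delta-\log2\ge\frac5{12}\log\frac J\delta\ge c\Big(D+\log\frac{dk}\delta\Big).\qquad∎$$

### B.2. An unvisited row

**Proposition 5.** *Let $T\ge c_0dk$ and let $h\ge4$ be an integer. There are two CMCs satisfying Assumption 1 and, for all $r\ge1$,*

$$\psi(r)\le c'r^{-1/2}e^{-r/(c'h^2)},\tag{2}$$

$$\psi(r)\le\exp\Big(-\frac{cr}{h^2}\Big(1+\frac{\log h}{\log T}\Big)\Big).\tag{3}$$

*Success on both requires $m\ge cTh^2\log(1/(40h^2\delta))$.*

Let $u$ be the largest integer with $5000u2^u\le T$. Put $U=2^u$ and $R=20uh^2$. For large $c_0$,

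$$u\ge17,\qquad 400u^2\le U,\qquad T\le15000\,uU,\qquad u\le2\log T.$$

**The walkers.** A walker on $\{0,\dots,h\}$ is updated using independent bits $b_1,\dots,b_4$ with means $\frac12,\frac12,\frac1{8h},\frac1{hU}$.

- From an interior site, it moves to the neighbor congruent to $b_1+2b_2$ modulo 4, if there is one.
- From 0, it moves to 1 if $b_3=1$.
- From $h$, it moves to $h-1$ if $b_4=1$.

Otherwise it stays. Its kernel $Q$ has $Q(y,y\pm1)=1/4$ in the interior. It is reversible for the weights $w(0)=2h$, $w(h)=hU/4$, and $w(y)=1$ elsewhere.

**Lemma 3.**

*(a) From any site, the expected time to hit $h$ is at most $10h^2$.*

*(b) Started at $h$, the walker hits 0 within $n$ steps with probability at most $n/(h^2U)$. It is away from $h$ at step $n$ with probability at most $12/U$.*

*(c) $Q^n(0,0)\ge1/U$ for all $n$.*

*(d) If $|y-y'|\le2$ and $n\ge1$, then $\|Q^n(y,\cdot)-Q^n(y',\cdot)\|_{TV}\le c'n^{-1/2}e^{-n/(c'h^2)}$.*

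**Proof.** (a) The mean passage time from $y$ to $y+1$ is

$$\frac{\sum_{x\le y}w(x)}{w(y)Q(y,y+1)}=4(2h+y).$$

Sum over $y<h$.

(b) At each step, a departure from $h$ has probability at most $1/(hU)$. The resulting excursion reaches 0 with probability $1/h$. For the second claim, invariance of $w$ gives $w(h)(1-Q^n(h,h))\le\sum_{y<h}w(y)\le3h$.

(c) The kernel is reversible and $Q(y,y)\ge1/2$, so its eigenvalues are nonnegative. Hence $Q^n(0,0)\ge w(0)/\sum_yw(y)\ge1/U$.

(d) Couple two walkers as follows until their meeting time $\tau$. At each step, select one by a fair coin and move it with the kernel $2Q-I$. They cannot cross, and their distance $\Gamma$ is a supermartingale.

Fix an integer $a$ with $2\le a\le h$. While $0<\Gamma<a$, at least one walker is in the interior, so $\Gamma$ changes with probability at least $1/2$. Thus $\Gamma(2a-\Gamma)$ has drift at most $-1/2$. The expected time to reach $\{0,a\}$ is at most $8a$, and $a$ is reached first with probability at most $2/a$. Therefore

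$$\mathbb P(\tau>n)\le2/a+8a/n.$$

Taking $a=\lceil\sqrt n\rceil$ gives the bound $18/\sqrt n$ for $2\le n\le h^2$.

From any positions, the walkers meet by the time the lower one hits $h$. By (a), every further $20h^2$ steps at least halve $\mathbb P(\tau>n)$. The claim follows. ∎

**The gate.** Run two independent walkers from 0, updating each once per *frame*. After the update in frames $R,3R,5R,\dots$, reset walker 2 to 0. After the update in frames $2R,4R,\dots$, reset walker 1 to 0. Let $Y_n=(Y_n^1,Y_n^2)$ be the resulting positions. The gate is *open* in frame $n\ge0$ if $Y_n=(0,0)$.

**Lemma 4.**

*(a) Given the past at an open frame, the expected number of frames until the next open frame is at most $123uU$.*

*(b) The gate is closed in all of the frames $1,\dots,n$ with probability at least $(20h^2)^{-1}e^{-25n/(RU)}$.*

**Proof.** (a) Let $\rho\ge1$ be the number of frames until the gate is open or a walker is at $h$. Consider $V=\sum_{a=1}^2Y^a(2h-Y^a)$. An interior walker contributes drift $-1/2$, a walker at 0 contributes at most $1/4$, and resets cannot increase $V$. So $\mathbb EV\le1/2$ after the first frame, and the drift is at most $-1/4$ from then until $\rho$. Optional stopping gives $\mathbb E\rho\le3$.

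The process $(Y^1)^2+(Y^2)^2$ has drift at most 1 before $\rho$. Hence a walker is at $h$ at time $\rho$ with probability at most $3/h^2$.

From any configuration, the next reset occurs within $R$ frames. By Lemma 3(c), the gate is open at each subsequent reset with probability at least $1/U$, given the past up to the previous reset. The expected time to open is therefore at most $2RU$. In total we obtain $3+6RU/h^2\le123uU$.

(b) Walker 1 leaves 0 in the first frame with probability $1/(8h)$. From site 1, it reaches $h$ before 0 with probability $1/h$, and its mean exit time from the interior is $2(h-1)$. So it reaches $h$ first, and by frame $R$, with probability at least $1/h-2h/R\ge0.9/h$. By Lemma 3(b), it then avoids 0 and is at $h$ in frame $R$ with probability at least $1/2$. Thus, with probability at least $1/(20h^2)$, the gate is closed in frames $1,\dots,R$ and $Y_R=(h,0)$.

Now consider a period of $R$ frames that starts with the newly reset walker at 0 and the old walker at $h$. Let $\rho$ be the new walker's hitting time of $h$, ignoring later resets. Lemma 3 and independence give the following bounds.

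- The event $\rho>R$ has probability at most $2^{-u}=1/U$.
- The new walker hits $h$ but ends the period elsewhere with probability at most $12/U$.
- The old walker hits 0 by time $\rho$ with probability at most $\mathbb E\rho/(h^2U)\le10/U$.
- Within the period, the old walker hits 0 and the new one returns to 0 after $\rho$ with probability at most $(20u/U)^2\le1/U$.

Outside these events, the gate stays closed. After the final reset, the starting configuration recurs with the roles exchanged. At most $n/R$ such periods are needed, and $1-24/U\ge e^{-25/U}$. ∎

**Proof of Proposition 5.**

**Step 1: construction.** Let $\mu(1)=1/2$ and $\mu(s)=1/(2(d-1))$ for $s\ge2$. All transition rows equal $\mu$, except that of $z^\star=(1,2)$. In model $\theta\in\{1,2\}$, that row is $(\mu+e_\theta)/2$. Start with $X_0\sim\mu$ and $a_0=1$.

Frame $n\ge1$ consists of the times $10(n-1)+1,\dots,10n$, called slots 1 to 10. Both models use the following policy.

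- Slots 1–8 generate the walkers' eight bits. To generate a bit of mean $q\le1/2$, play control 2 with probability $2q$ if the state is not 1. Otherwise play control 1. The bit indicates whether control 2 was played.
- In slot 9, draw the control from $\frac12e_2+\frac12\mathrm{Unif}(\mathbb I)$. If this would produce $z^\star$ while the gate is closed, play control 1 instead.
- In slot 10, play control 1.

The pair $z^\star$ can occur only in slot 9. The states in slots 1–9 are therefore independent draws from $\mu$, and the bits have the required law. Given $\mathcal F_{10n}$, the law of the future depends only on $n$ and $Y_n$.

**Step 2: return times.** Each pair other than $z^\star$ has conditional probability at least $1/(4dk)$ in every slot 9. Its expected waiting time is at most $40dk<T$.

In each open frame, $z^\star$ occurs with a fixed probability of at least $1/4$, independently of the walkers. The gate is open at every renewal for $z^\star$. By Lemma 4(a), its expected waiting time is at most $10\cdot4\cdot123uU<T$.

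**Step 3: decay of the coefficients.** Fix siblings at a time $i$ in frame $n$. Complete the frame using the same policy coins and the same remaining states in slots 1–9. At most one bit differs. The two values of $Y_n$ therefore differ in at most one walker, and by at most 2.

Let $r\ge38$ and $n'=\lfloor(i+r-1)/10\rfloor$, so that $n'-n\ge r/20$. The distance between the laws of the futures from time $i+r$ is at most the distance between the laws of $Y_{n'}$. This is zero if the differing walker has been reset, and is otherwise bounded by Lemma 3(d). Enlarging the constant to cover $r<38$ proves (2). Each walker is reset every $2R$ frames, so also

$$\psi(r)=0\qquad\text{for }r\ge40R=800uh^2.\tag{4}$$

**Step 4: the first lag.** Use the same coins and the same states in slots 1–9 in all later frames too. Suppose two copies of a walker are at distance 1 or 2. Since $h\ge4$, at least one is in the interior. With probability at least $1/8$, we have $b_3=b_4=0$ and $b_1+2b_2$ sends that copy toward the other. The other copy then stays or moves to the same site. Hence the copies agree by frame $n+2$ with probability at least $1/64$.

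Independently, with probability at least $1/4$, the states in the remaining slots 9 of frames $n$ and $n+1$ differ from 1. The gate then has no effect in these slots.

States in slot 10 can be made equal whenever the preceding pairs agree. If $i$ is itself a slot 9, the next states can be made equal with probability at least $1/2$, because all rows dominate $\mu/2$.

On the intersection of these events, the two futures coincide. Thus $\psi(r)\le\psi(1)\le1-2^{-9}$.

**Step 5: the geometric bound.** Use Step 4 for $r$ below a large universal constant, and (2) above it. This gives

$$-\log\psi(r)\ge c\big(\log(2r)+r/h^2\big)\qquad(r\ge1).$$

The ratio $\log(2r)/r$ is nonincreasing on the positive integers. For $r\le800uh^2$, it is therefore at least $\log h/(400uh^2)$. Together with (4) and $u\le2\log T$, this proves (3).

**Step 6: indistinguishability.** Every trajectory avoiding $z^\star$ has the same probability in both models. No estimate is within $\varepsilon$ of both. By Lemma 4(b), success requires

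$$2\delta\ge(20h^2)^{-1}e^{-25m/(RU)}.$$

Since $RU\ge h^2T/750$, the proposition follows. ∎

## Appendix C. Proofs of Theorems

**Upper bounds.** Apply Proposition 1 with $n=6n_\star$ and sum over pairs:

$$\mathbb P(\|\hat M-M\|_{(p)}>\varepsilon)\le\frac\delta2+\sum_z\mathbb P(N_z<6n_\star).$$

By Proposition 3, the sum is at most $\delta/2$ once $m\ge c'T(n_\star+K\log(dk/\delta))$. This proves the upper bounds in Theorem 1(i) and Theorem 2. Without mixing, (1) bounds the sum by $dk\lceil6n_\star\rceil T/(m-1)$, which proves the upper bound in Theorem 1(ii).

**Lower bounds in Theorem 1.** Every class under consideration contains the class in Proposition 4. Hence $m_{opt}\ge cTn_\star$ in all cases. This proves (i), and also (ii) when $\delta>1/1920$.

For $\delta\le1/1920$, apply Proposition 5 with $h=\lfloor(120\delta)^{-1/2}\rfloor\ge4$. By (2), both models belong to $\mathcal M_{1/2}$ when $C\ge c_0$. Success requires $m\ge cTh^2\log3$, which is of order $T/\delta$.

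**Lower bound in Theorem 2.** If $C$ is below a universal constant, then $\Lambda$ is bounded and $m_{opt}\ge cTn_\star$ suffices.

Otherwise, take $h=\lfloor\sqrt{c_1\Lambda}\rfloor$ for a small constant $c_1\le1/40$. For $C$ large enough, $h\ge\max\{4,C^{1/4}\}$ and $h^2\ge c_1\Lambda/4$. We check that the models of Proposition 5 belong to $\mathcal M$.

- In the summable case, (2) gives $1+\sum_r\psi(r)\le c'h\le c'\sqrt{c_1}\,C\le C$.
- In the geometric case, $1+\log h/\log T\ge\Lambda/(4C)$. So (3) gives $\psi(r)\le e^{-cr/(4c_1C)}\le e^{-2r/C}\le(1-1/C)^r$.

Since $40h^2\le\Lambda$, Proposition 5 yields $m_{opt}\ge cT\Lambda\log_+(1/(\Lambda\delta))$. Combine this with Proposition 4.

Finally, $\delta\le1/(dk\Lambda^2)$ implies $\log(1/(\Lambda\delta))\ge\frac12\log(dk/\delta)$, and $\varepsilon^2\le1/\Lambda$ implies $n_\star\ge\Lambda\log(dk/\delta)$. In either case the bounds match. ∎

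## Appendix D. Proofs of Propositions

### D.1. Proof of Proposition 1

Fix $A\subset\chi$. By Hoeffding's lemma,

$$\exp\Big(\sum_{i=1}^{t}\mathbf 1[Z_i=z]\Big\{\lambda\big(\mathbf 1[X_{i+1}\in A]-M(z,A)\big)-\frac{\lambda^2}8\Big\}\Big)$$

is a supermartingale for $(\mathcal F_{t+1})_t$. Taking $\lambda=4\gamma$ and $t=m-1$ gives

$$\mathbb P\big(\hat M(z,A)-M(z,A)>\gamma,\ N_z\ge n\big)\le e^{-2\gamma^2n}.$$

For $p=1$, take $\gamma=\varepsilon/2$ and sum over all $A$. For $p=\infty$, take $\gamma=\varepsilon$ and sum over singletons and their complements. ∎

### D.2. The choice of $K$

All assumptions are preserved by conditioning on $Z_0$. In the remaining proofs, we may therefore take $\mathcal F_0$ to be trivial.

*Summable mixing.* Monotonicity of $\bar\eta_{i,j}$ gives $\psi(r)\le C/r$, so $\sigma(r)^2\le C^2/r$. With $K=\lceil10^6C^2\rceil$,

$$\sum_{n\ge0}\sigma(4^nK)^{2/3}\le\frac1{32}.\tag{5}$$

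*Polynomial mixing with $\beta>1/2$.* Here $\sigma(r)^2\le C^2r^{1-2\beta}/(2\beta-1)$. Choose $K=K(\beta,C)$ so large that (5) holds and, for every $H\ge K$, the numbers $\eta_n=C(2^nH)^{-\beta}$ satisfy

$$\eta_0\le\frac12,\qquad 16\sum_{n\ge0}\eta_n\sqrt{2^nH\log(1/\eta_n)}\le\frac12.\tag{6}$$

*Geometric mixing.* Let $L=\lceil C\log(16CT)\rceil$ and $K=\lceil L/\log T\rceil$. Then $K\le6\Lambda$.

### D.3. Proof of Proposition 2

**Case I: summable or polynomial mixing.** Define

$$\alpha(r,H)=\sup\mathbb P\big(N(j,j+H]<K\mid\mathcal F_t\big),$$

where the supremum is over all renewals, at any time $t$, and all $j\in[t,t+r]$. This quantity is nonincreasing in $H$. The event in its definition implies $N(t,t+H]<r+K$. So (1) gives

$$\alpha(2K,24KT)\le1/8.\tag{7}$$

**Step 1: changing scale.** We claim that

$$\alpha(8r,H+r)\le\alpha(2r,H)+4\sigma(r)^{2/3}.\tag{8}$$

Write $\alpha=\alpha(2r,H)$ and fix $\gamma>0$. Condition on a renewal at time $t$, and fix $j\in[t,t+8r]$. For $t\le x\le j+r$, let

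$$A_x=\{N(x,j+r+H]<K\},\qquad f(x)=\mathbb P(A_x\mid\mathcal F_t).$$

The events $A_x$ increase with $x$, and $f(t)\le\alpha$.

Suppose $t\le x<y\le j$, $y-x\le r$, and $f(y)\ge\alpha+\gamma$. On $A_y\setminus A_x$ there is a visit at some time $w\in(x,y]$. This visit is a renewal, and $y+r\in[w,w+2r]$. Moreover, $A_{y+r}$ implies $N(y+r,y+r+H]<K$. Thus

$$\mathbb P(A_{y+r}\mid\mathcal F_w)\le\alpha,\qquad\text{whereas}\qquad\mathbb P(A_{y+r}\mid\mathcal F_t)\ge f(y)\ge\alpha+\gamma.$$

The event $A_{y+r}$ depends only on times after $y+r$, and $w\le y$. Lemma 1 gives $f(y)-f(x)\le\sigma(r)^2/\gamma^2$.

Split $[t,j]$ into at most eight intervals of length at most $r$. Across each one, either $f$ ends below $\alpha+\gamma$ or it increases by at most $\sigma(r)^2/\gamma^2$. Hence

$$f(j)\le\alpha+\gamma+8\sigma(r)^2/\gamma^2.$$

Taking $\gamma=2\sigma(r)^{2/3}$ proves (8). If $\sigma(r)=0$, let $\gamma\downarrow0$ instead.

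**Step 2: iteration.** Put $r_n=4^nK$, $H_0=24KT$ and $H_{n+1}=H_n+r_n$. By (5), (7) and (8), $\alpha(2r_n,H_n)\le1/4$ for all $n$.

Let $r=r_n$ be the first term that is at least $36KT$. Then $r\le144KT$ and $H_n\le24KT+r/3\le r$. Therefore $\alpha(2r,r)\le1/4$.

**Step 3: all windows.** Let $q(j)=\mathbb P(N(j,j+r]<K)$. We show by induction that $q(j)\le1/2$. For $j\le2r$, this follows from the renewal at time 0.

Suppose $j>2r$ and $q(j-2r)\le1/2<q(j)$. With probability at least $1/2$, there is a visit in $(j-2r,j-r]$. At such a visit, the conditional probability of $\{N(j,j+r]<K\}$ is at most $1/4$. Lemma 1 then gives $1/2\le16\sigma(r)^2$, contradicting (5). This completes Case I.

**Case II: geometric mixing.** Summing the increments in Lemma 1 shows that, for every event $A$ depending only on times after $t+L$,

$$|\mathbb P(A\mid\mathcal F_t)-\mathbb P(A)|\le Ce^{-L/C}\le\frac1{16T}.\tag{9}$$

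**Step 1: expected waiting times.** Let $g_t=\mathbb E[W_t\mid\mathcal F_t]$. This is finite, because $W_t$ is at most the sum of the first $t+1$ return times. With $\tilde g_{t+1}=g_{t+1}\mathbf 1[Z_{t+1}\ne z]$, we have

$$\mathbb E[\tilde g_{t+1}\mid\mathcal F_t]=g_t-1.$$

At every time $t$, some history has $g_t\le T$. This is true at time 0. Such a history either can be extended by a visit, or has an extension with $g_{t+1}\le g_t-1$.

Put $J=8KT$ and $G_t=(1-g_t/J)_+$. Assumption 1 gives

$$G_{t+1}\ge(1-T/J)(1-\tilde g_{t+1}/J)_+.$$

By Jensen's inequality, $\mathbb E[G_{t+1}\mid\mathcal F_t]\ge(1-T/J)G_t$. On a history with $g_t\le T$, it follows that

$$\mathbb E[G_{t+L}\mid\mathcal F_t]\ge\Big(1-\frac1{8K}\Big)^{L+1}\ge e^{-L/(2K)}\ge T^{-1/2}.\tag{10}$$

**Step 2: one visit.** We claim that $\mathbb P(N(j,j+3J]\ge1)\ge1/8$ for every $j$. Suppose this fails for some $j$, and let $x\in[j+L,j+J]$.

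By (9), a visit in $(x+L,x+2J]$ has probability at most $1/4$ given $\mathcal F_x$. When $g_x\le J$, Markov's inequality shows that a visit in $(x,x+2J]$ has conditional probability at least $1/2$. Consequently,

$$\mathbb P(N(x,x+L]\ge1\mid\mathcal F_x)\ge G_x/4.$$

By (10), some history at time $x-L$ gives a visit in $(x,x+L]$ probability at least $T^{-1/2}/4$. Applying (9) twice, every history at that time gives it probability at least $T^{-1/2}/8$.

Use this bound on consecutive blocks of length $2L$ in $(j,j+J]$. There are $\lfloor J/(2L)\rfloor\ge3T/\log T$ of them. Hence

$$\mathbb P(N(j,j+J]=0)\le\exp\Big(-\frac{3\sqrt T}{8\log T}\Big)\le e^{-3/8}<\frac78,$$

a contradiction.

**Step 3: $K$ visits.** By (1), the first visit in $(j,j+3J]$ is followed by $K$ more within $2KT$ steps with conditional probability at least $1/2$. Thus $\mathbb P(N(j,j+26KT]\ge K)\ge1/16$. ∎

### D.4. Proof of Proposition 3

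Put $H=144KT$ and $B=\lfloor(m-1)/(2H)\rfloor\ge m/(4H)$. For $1\le b\le B$, define

$$t_b=2(b-1)H,\qquad I_b=\mathbf 1\big[N(t_b+H,t_b+2H]\ge K\big],\qquad q_b=\mathbb E[I_b\mid\mathcal F_{t_b}].$$

For $\mathcal B\subset\{1,\dots,B\}$, let $S_{\mathcal B}=\sum_{b\in\mathcal B}I_b$. Say that $\mathcal B$ is *ahead of $i$* if $t_b\ge i$ for all $b\in\mathcal B$.

Let $\kappa$ be the largest difference between the conditional expectations of $S_{\mathcal B}$ given two siblings at time $i$. The maximum is over all $i\ge1$ and all $\mathcal B$ ahead of $i$. Clearly $\kappa\le B<\infty$.

**Step 1: influence controls fluctuations.** Let $\mathcal B$ be ahead of $i\ge0$, with largest element $b^*$. We show that, given $\mathcal F_i$, the sum $S_{\mathcal B}$ is $v$-sub-Gaussian with

$$v=2\big(|\mathcal B|+(t_{b^*}-i)\kappa^2\big).\tag{11}$$

The sum $\sum_{b\in\mathcal B}(I_b-q_b)$ has martingale increments bounded by 1. By Hoeffding's lemma, it is $|\mathcal B|$-sub-Gaussian.

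The Doob martingale of $\sum_{b\in\mathcal B}q_b$ is constant after time $t_{b^*}$. Its increment at time $w>i$ is

$$\sum_{b\in\mathcal B:\ t_b\ge w}\big(\mathbb E[I_b\mid\mathcal F_w]-\mathbb E[I_b\mid\mathcal F_{w-1}]\big),$$

which is bounded by $\kappa$ in absolute value. This second sum is therefore $(t_{b^*}-i)\kappa^2$-sub-Gaussian. The Cauchy–Schwarz inequality gives (11).

**Step 2: the bound $H\kappa^2\le1$.** Directly from the definition,

$$\kappa\le\sup_i\sum_{b:\ t_b\ge i}\bar\eta_{i,t_b+H+1}.$$

*Summable mixing.* Each term is at most the average of $\bar\eta_{i,j}$ over $t_b<j\le t_b+H$. These ranges are disjoint, so $\kappa\le C/H$. Since $H\ge C^2$, the bound follows.

*Geometric mixing.* We have $H\ge L\ge C$, so summing the geometric series gives $\kappa\le2e^{-H/C}$. Hence

$$H\kappa^2\le4Ce^{-H/C}\le4Ce^{-L/C}\le1.$$

*Polynomial mixing.* Fix siblings at time $i$ and a nonempty $\mathcal B$ ahead of $i$. Let $b_0$ be the first index with $t_{b_0}\ge i$. Partition $\mathcal B$ into the sets

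$$\mathcal B_n=\{b\in\mathcal B:\ 2^n\le b-b_0+1<2^{n+1}\},\qquad n\ge0.$$

The sum $S_{\mathcal B_n}$ depends only on times after $i+2^nH$. Its two conditional laws are therefore within $\eta_n=C(2^nH)^{-\beta}$ in total variation.

Also $|\mathcal B_n|\le2^n$, and $t_b-i\le2^{n+2}H$ for $b\in\mathcal B_n$. By (11), the sum is $2^{n+3}(1+H\kappa^2)$-sub-Gaussian under both laws. Apply Lemma 2, sum over $n$, and maximize over $i$, the siblings and $\mathcal B$. By (6),

$$\sqrt H\,\kappa\le16\sqrt{1+H\kappa^2}\sum_{n\ge0}\eta_n\sqrt{2^nH\log(1/\eta_n)}\le\tfrac12\sqrt{1+H\kappa^2}.$$

Since $\kappa$ is finite, $H\kappa^2\le1$.

**Step 3: conclusion.** By (11) with $i=0$, the sum $S=\sum_{b=1}^BI_b$ is $6B$-sub-Gaussian. Proposition 2 gives $\mathbb ES\ge B/16$. Thus

$$\mathbb P(S\le B/32)\le e^{-B/12288}\le e^{-m/(10^7KT)}.$$

Outside this event, $N_z\ge KS>KB/32\ge m/(18432\,T)$. ∎
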